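# PAC Estimability of Causal Effects in Binary Graphs with a Covariate: A Characterization and a Rate Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for doubly robust back-door and front-door estimators depend on how well the conditional distributions have been learned. We ask when an effect can be estimated at all. We consider a fixed causal graph on binary variables, with hidden confounders of a fixed and sufficiently large alphabet size, and an observed covariate of arbitrary distribution that influences every variable. Each mechanism comes from an arbitrary function class that is bounded away from 0 and 1 and contains the constants.

We prove that an identifiable effect is PAC estimable if and only if every set of mechanisms whose confounding would destroy identifiability has finite joint fat-shattering dimension at every scale. If these dimensions are at most $d$, then $\tilde O(d/\varepsilon^2)$ samples suffice, even when no mechanism is learnable.

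For a single treatment, with one class per c-component and all variables ancestral to the outcome, we prove a dichotomy. The worst-case sample complexity is either $\tilde\Theta(d/\varepsilon+1/\varepsilon^2)$ or $\tilde\Theta(d/\varepsilon^2)$, and a graphical test decides which. The back-door and front-door graphs are of the first kind. The unconfounded mediation graph, where both formulas are valid, is of the second.

## 1 INTRODUCTION

Whether a causal effect is determined by the observational distribution can be read from the causal graph [Pearl, 1995, Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. Whether it can be estimated from finitely many samples cannot. With a rich covariate and unrestricted mechanisms, even a back-door effect has no uniformly consistent estimator [Robins and Ritov, 1997]. An analyst therefore chooses a model class for each mechanism, and needs to know which choices are enough.

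The standard cases are the back-door (BD) and generalized front-door (FD) formulas,

$$\mathbb E_X\,\mathbb E[Y\mid a^*,X]\qquad\text{and}\qquad \mathbb E_X\sum_{z,a}\Pr(z\mid a^*,X)\Pr(a\mid X)\,\mathbb E[Y\mid a,z,X].$$

Both have doubly robust (DR) estimators [Robins et al., 1994, Fulcher et al., 2020]. Wang et al. [2024] bound their errors by $\chi^2$-type divergences between the fitted and true conditional distributions, which reduces effect estimation to distribution learning.

This reduction gives a sufficient condition for two graphs. It does not say what is necessary, what happens in other graphs, or whether the second-order bias of DR estimators is always attainable. Recent work improves on the product of learning rates for BD-type targets [Gu et al., 2026, Gu, 2026, Hu and Simchi-Levi, 2026], but still measures each class separately.

This paper gives a necessary and sufficient condition for every identifiable effect in a graph of binary variables with a common covariate. The principle is that *mechanisms whose classes shatter the same covariate values behave as if they had a hidden common cause*. For single treatments, under Assumption 2.3, we then determine the worst-case rate of every graph up to logarithms. In some graphs, dimension $d$ adds an error of only $d/n$. In all the others, every estimator pays about $\sqrt{d/n}$.

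## 2 OUR RESULTS

**Every identifiable effect** Let $G$ be an acyclic directed mixed graph on a set $V$ of $m$ binary variables. It has a treatment set $A$ and an outcome $Y\notin A$. An observed covariate $X$, with values in a countable set $\mathcal X$, is an additional parent of every node. The target is $\psi^*=\mathbb E[Y\mid do(a^*)]$, and we assume that it is identifiable in $G$.

**Assumption 2.1.** *Fix $\tau\in(0,1/4]$ and an integer $q\ge2^m$. Each bidirected edge carries a hidden variable with at most $q$ values. These variables and $X$ are independent, with arbitrary unknown laws. Each node $i$ has a known class $\mathcal H_i\subseteq[\tau,1-\tau]^{\mathcal X}$ containing all constants in $[\tau,1-\tau]$. For every setting of the observed and hidden parents of $i$, the function $x\mapsto\Pr[V_i=1\mid\text{parents},x]$ belongs to $\mathcal H_i$.*

Let $n(\varepsilon)$ be the least $n\ge1$ for which some estimator, given $n$ i.i.d. observations, has error at most $\varepsilon$ with probability at least $2/3$ in every such model. Throughout, $c,C>0$ depend only on $G,q,\tau$.

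A class $\mathcal H$ *$\gamma$-shatters* $B\subseteq\mathcal X$ if there are thresholds $(s_x)_{x\in B}$ such that every $\sigma\in\{\pm1\}^B$ has an $h\in\mathcal H$ with $\sigma_x(h(x)-s_x)\ge\gamma$ on $B$. For $S\subseteq V$, let $G_S$ be $G$ with bidirected edges added between all pairs in $S$. Call $S$ *harmful* if the effect is not identifiable in $G_S$. Define

$$d_S(\gamma)=\sup\{|B|:\ \mathcal H_i\ \gamma\text{-shatters }B\text{ for every }i\in S\},\qquad d(\gamma)=\max_{S\text{ harmful}}d_S(\gamma).$$

Each class may use its own thresholds. If no set is harmful, put $d(\gamma)=0$.

**Theorem 2.2.** *Under Assumption 2.1, $n(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $d(\gamma)<\infty$ for all $\gamma>0$. More precisely, let $\gamma,\delta\in(0,1/2)$.*

*(a) If $d(\gamma)<\infty$, some estimator satisfies, with probability at least $1-\delta$,*
$$|\psi_n-\psi^*|\le C\gamma+C\sqrt{\frac{(d(\gamma)+1)\log^2(n/\gamma)+\log(1/\delta)}{n}}.$$

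*(b) For every integer $d$ with $2\le d\le d(\gamma)$, we have $n(c\gamma^{2m})\ge c\gamma^{3m}\sqrt d/\log^m d$.*

No mechanism needs to be learnable. For example, split $\mathcal X$ into infinite parts $\mathcal X_i$, and let $\mathcal H_i$ consist of the constants and all functions equal to $1/2$ outside $\mathcal X_i$. Every class has infinite fat-shattering dimension, yet $d(\gamma)\le2$.

Pairs of classes do not suffice to state the criterion. In the graph $W\to Z\to A\to Y$ with $W\leftrightarrow Y$, the minimal harmful sets are $\{A,Y\}$ and $\{A,W,Z\}$. If $\mathcal H_Y$ has finite dimension at every scale, it is enough that any one of the other three classes does too.

**A single treatment** A *c-component* is a connected component of the bidirected edges.

**Assumption 2.3.** *The treatment $A$ is a single node, every node is an ancestor of $Y$, and the nodes of each c-component share one class.*

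Call a node *neutral* if its c-component contains neither $A$ nor a child of $A$. Call $G$ *slow* if $A$ has a neutral descendant and has no child in its own c-component. Otherwise call $G$ *fast*. Let $N_G(d,\varepsilon)$ be the supremum of $n(\varepsilon)$ over all domains and classes that satisfy the assumptions and have $d(\gamma)\le d$ for every $\gamma$.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.3, let $d\ge2$ be an integer and let $\varepsilon\le c$. If $G$ is fast, then*
$$c\Big(\frac d\varepsilon+\frac1{\varepsilon^2}\Big)\le N_G(d,\varepsilon)\le C\Big(\frac{d\log^2(d/\varepsilon)}{\varepsilon}+\frac1{\varepsilon^2}\Big).$$
*If $G$ is slow, then*
$$\frac{c\,d}{\varepsilon^2\log^4(d/\varepsilon)}\le N_G(d,\varepsilon)\le\frac{C\,d\log^2(d/\varepsilon)}{\varepsilon^2}.$$

The three basic cases are as follows, with $X$ pointing to every node.

| Graph | Minimal harmful sets | $N_G$, up to logarithms |
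|---|---|---|
| BD: $A\to Y$ | $\{A,Y\}$ | $d/\varepsilon+1/\varepsilon^2$ |
| FD: $A\to Z\to Y$, $A\leftrightarrow Y$ | $\{A,Z\}$, $\{Z,Y\}$ | $d/\varepsilon+1/\varepsilon^2$ |
| $A\to Z\to Y$ | $\{A,Z\}$ | $d/\varepsilon^2$ |

In the first two rows, the rate is attained by the usual DR score, with nuisance models fitted sequentially as in Appendix C.3. For FD, this also holds with three separate classes.

In the third row, the outcome class may be unrestricted. The data can then appear confounded between $A$ and $Y$ in one region of $\mathcal X$, and between $Z$ and $Y$ in another. The first region calls for the FD formula and the second for the BD formula. The slow rate is the cost of not knowing where these regions are.

## 3 CONCLUSION

Under Assumption 2.1, PAC estimability is decided by running the identification algorithm with jointly shattering mechanisms treated as confounded. Under Assumption 2.3 there are exactly two worst-case rates, up to logarithms.

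Three limitations remain. Our estimators are not claimed to be computationally efficient. For a particular tuple of classes, the bounds of Theorem 2.2 match only polynomially. The dichotomy is not proved for several treatments, or in general for different classes within a c-component.

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.

A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient interventional distribution learning in the PAC framework. In *AISTATS*, 2022.

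Y. Cai, A. Kalavasis, K. Mamali, A. Mehrotra, and M. Zampetakis. What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194, 2025.

D. Choo, C. Squires, A. Bhattacharyya, and D. Sontag. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141, 2024.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 2020.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

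L. Hu and C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. In *ITCS*, 2023.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 1993.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 2016.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 1995.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 2023.

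J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator. 2024.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A RELATED WORK

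Bhattacharyya et al. [2022], Choo et al. [2024] and Zeng et al. [2024] give finite-sample bounds in terms of alphabet sizes. Balakrishnan et al. [2023] and Jin and Syrgkanis [2024] show that first-order debiasing is optimal when only nuisance error radii are known. Cai et al. [2025] characterize identifiability of treatment effects through concept classes. Bhattacharya et al. [2022] construct DR estimators when the treatment has no child in its c-component. The closest predecessor of our fast rate is Gu et al. [2026], who obtain the squared learning error of a single class for partially linear models and average treatment effects.

The dimension $d_S$ extends the mutual fat-shattering dimension of Hu and Peale [2023], who used it to characterize multiaccuracy and multicalibration. They also treat several binary classes.

Our proofs borrow the following ideas.

- Lemma C.1 adapts the counting of shattered sets in Alon et al. [2021], and Lemma D.2 adapts an argument of Alon et al. [1997].
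- Appendix C.3 combines defensive forecasting [Vovk et al., 2005] with online one-step estimation [Luedtke and van der Laan, 2016].
- Lemma D.1 is a perturbative version of the parity construction of Shpitser and Pearl [2006]. Hiding a confounder in a covariate goes back to Robins and Ritov [1997].
- Appendix D.3 uses moment matching [Lepski et al., 1999], and the fact that a minterm and a maxterm of a read-once formula meet exactly once [Karchmer et al., 1993].

## B MODEL DESCRIPTION

### B.1 PARAMETERS AND MODELS

A *parameter* $\theta$ lists the laws of the hidden variables and one conditional probability table for each node, with entries in $[\tau,1-\tau]$. It determines a law $P(\theta)$ on $\{0,1\}^V$ and an effect $f(\theta)=\mathbb E[Y\mid do(a^*)]$. Both are polynomials in $\theta$ and are affine in each table.

We view laws as vectors with the Euclidean norm, and write $e_v$ for the point mass at $v$. Every $P(\theta)$ lies in the compact convex set $\mathcal P$ of laws whose masses are all at least $\tau^m$.

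A *model* under Assumption 2.1 assigns a parameter $\theta(x)$ to each $x$, and $\psi^*=\mathbb E f(\theta(X))$. We write the sample as $(x_t,v_t)_{t\le n}$ and put $P_t=P(\theta(x_t))$.

### B.2 IDENTIFICATION

Let $Y^*$ consist of $Y$ and its ancestors after the treatments are deleted. A *hedge* in $G_S$ is a pair $D\subsetneq E$ such that $D$ is a c-component of $G_S[Y^*]$, the bidirected edges within $E$ connect $E$, and every node of $E\setminus D$ has a child in $E$. The set $E$ must contain a treatment. Otherwise $E\subseteq Y^*$, which forces $E=D$.

**Fact B.1** [Shpitser and Pearl, 2006, Huang and Valtorta, 2006, Richardson et al., 2023]. *A set $S$ is harmful if and only if $G_S$ has a hedge. If $S$ is not harmful, there is a formula $F_S$, built from the masses of $P$ by sums, products and ratios, that equals the effect in every causal model with positive $P$ whose latent projection is a subgraph of $G_S$.*

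**Fact B.2** [Tian and Pearl, 2002]. *Suppose a single treatment $A$ has no child in its c-component $D_A$. Then its effect is identifiable, and in any topological order*
$$P(v_{V\setminus A}\mid do(a^*))=\Big[\prod_{i\notin D_A}P(v_i\mid v_{<i})\Big]_{a=a^*}\ \sum_a\prod_{i\in D_A}P(v_i\mid v_{<i}).$$

These formulas have bounded first and second derivatives on $\mathcal P$.

For $S$ not harmful, define the *slice* $L(S,\theta)$ as the convex hull of the laws $P(\theta')$, where $\theta'$ agrees with $\theta$ outside the tables of $S$. A mixture of such parameters is a causal model with one extra hidden parent of $S$. Fact B.1 therefore gives $F_S(\sum_jw_jP(\theta_j))=\sum_jw_jf(\theta_j)$ for any mixture weights $w_j$. Hence

$$F_S\text{ is affine on }L(S,\theta).\tag{1}$$

## C UPPER BOUNDS

We condition on $x_1,\dots,x_n$ and estimate $\frac1n\sum_tf(\theta(x_t))$. By Hoeffding's inequality, this average is within $C\sqrt{\log(1/\delta)/n}$ of $\psi^*$ with probability at least $1-\delta$. Constant multiples of $\delta$ are absorbed into $C$.

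### C.1 SHORT CERTIFICATES

**Lemma C.1.** *Let $\mathcal F$ be a family of nonempty node sets with $d_S(\gamma)\le d$ for all $S\in\mathcal F$. Put $\ell=C(d+1)\log^2(n/\gamma)$. Given $x_1,\dots,x_n$, there is a list of at most $e^\ell$ sequences $(S_t,\theta_t,\theta_t')_{t\le n}$, called certificates, such that:*

1. *No $S_t$ contains a member of $\mathcal F$.*
2. *For any two models $\theta(\cdot),\theta'(\cdot)$, some certificate has $\theta_t,\theta_t'$ within $3\gamma$ of $\theta(x_t),\theta'(x_t)$, for every $t$ and every coordinate outside the tables of $S_t$.*

*Proof.* We encode the two models. Their hidden laws take $C\log(1/\gamma)$ bits.

A *slot* is a table entry of either model. A *team* consists of one slot from each node of some member of $\mathcal F$. For each slot $s$ we maintain a set $\mathcal W_s$ containing its true function. Initially $\mathcal W_s$ is the whole class.

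At time $t$, a *witness* for a team is an index set $B\subseteq\{t,\dots,n\}$, together with thresholds in $\gamma\mathbb Z\cap[0,1]$ for each slot of the team and each index in $B$. We require each of the team's sets $\mathcal W_s$ to $\gamma$-shatter $(x_j)_{j\in B}$ with its thresholds. Shattered indices have distinct covariate values, and the empty set is a witness. So the number $N$ of witnesses of a team satisfies
$$1\le N\le\big(1+n(1+1/\gamma)^m\big)^d,$$
and $N$ never increases.

Call an interval $[k\gamma,(k+1)\gamma)$, $k\in\mathbb Z$, *heavy* for $s$ if the following holds for every team containing $s$. More than $(1-\frac1{4m})N$ of its witnesses omit $t$ and remain witnesses when $\mathcal W_s$ is restricted to functions whose value at $x_t$ lies in the interval. Call $s$ *wide* if it has two heavy intervals separated by at least $2\gamma$.

No team consists entirely of wide slots. If one did, more than $N/2$ of its witnesses would survive each of the at most $2m$ corresponding restrictions. Each survivor yields a second witness by adding $t$, with thresholds in the gaps. That gives more than $N$ witnesses, a contradiction.

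Let $S_t$ be the set of nodes with a wide slot. Property 1 follows.

For a slot of any other node, the heavy intervals lie in a window of length $3\gamma$. If the true value lies in a heavy interval, this window locates it. Otherwise we record the time, the slot and the true interval, and restrict $\mathcal W_s$ to that interval.

At any time with a record, some team loses at least a $1/(4m)$ fraction of its witnesses. There are boundedly many teams and slots, so there are at most $Cd\log(n/\gamma)$ records. Each takes $C\log(n/\gamma)$ bits. The records determine the whole process, and with the rounded hidden laws they determine the certificate. ∎

### C.2 PROOF OF THEOREM 2.2(a)

Apply Lemma C.1 to the family of harmful sets. Fix a certificate and a time $t$. Write $F=F_{S_t}$, $L=L(S_t,\theta_t)$ and $L'=L(S_t,\theta_t')$. Since $F$ is Lipschitz,
$$\max_{(Q,Q')\in L\times L'}\ \min_{\|u\|\le C}\ \big[F(Q)-F(Q')-\langle u,Q-Q'\rangle\big]\le0.$$
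By (1), the bracket is affine in $(Q,Q')$, and it is also affine in $u$. The minimax theorem gives a vector $u_t$ with $\|u_t\|\le C$ and
$$F(Q)-F(Q')\le\langle u_t,Q-Q'\rangle\quad\text{on }L\times L'.$$

We thus have at most $e^\ell$ tests $(u_t)_{t\le n}$, depending only on the covariates. By property 2, for every ordered pair of models some test satisfies
$$\sum_t\big[f(\theta(x_t))-f(\theta'(x_t))\big]\le\sum_t\langle u_t,P_t-P_t'\rangle+C\gamma n.\tag{2}$$

Call a model *consistent* if $|\sum_t\langle u_t,e_{v_t}-P_t\rangle|\le C\sqrt{n(\ell+\log(1/\delta))}$ for every test. By Hoeffding's inequality and a union bound, the true model is consistent with probability at least $1-\delta$.

Output $\frac1n\sum_tf(\theta'(x_t))$ for any consistent model $\theta'$. Applying (2) in both orders proves the claim. Taking $\gamma=c\varepsilon$ also gives the upper bound for slow graphs in Theorem 2.4. ∎

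### C.3 THE DOUBLY ROBUST RATE

**Proposition C.2.** *Let $\mathcal F$ and $\ell$ be as in Lemma C.1. Suppose one formula $F$ can serve as $F_S$ for every $S$ containing no member of $\mathcal F$. Then there are forecasts $Q_t\in\mathcal P$, depending on the covariates and on $v_1,\dots,v_{t-1}$, such that*
$$\psi_n=\frac1n\sum_t\big[F(Q_t)+\langle\nabla F(Q_t),e_{v_t}-Q_t\rangle\big]$$
*has error at most $C\big(\gamma+(\ell+\log(1/\delta))/n+\sqrt{\log(1/\delta)/n}\big)$ with probability at least $1-\delta$.*

For BD and FD, the summand is the usual DR score with nuisance models read from $Q_t$.

*Proof.* Put $R(P,Q)=F(P)-F(Q)-\langle\nabla F(Q),P-Q\rangle$. The $t$-th summand is bounded and has conditional mean $f(\theta(x_t))-R(P_t,Q_t)$. By Azuma's inequality, it suffices to bound $|\sum_tR(P_t,Q_t)|$.

*Tests.* Let $\beta$ bound the Hessian of $F$ on $\mathcal P$. Given a certificate, a time $t$ and $Q\in\mathcal P$, let $Q^*$ be the projection of $Q$ onto $L=L(S_t,\theta_t)$. Define
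$$u_t^\pm(Q)=\pm\big(\nabla F(Q^*)-\nabla F(Q)\big)+(\beta+1)(Q^*-Q).$$
This is continuous in $Q$, and $\|u_t^\pm\|\le(2\beta+1)\|Q^*-Q\|$.

For $P\in L$, property (1) and the projection inequality give
$$R(P,Q)=\langle\nabla F(Q^*)-\nabla F(Q),P-Q\rangle-R(Q,Q^*),\qquad\langle Q^*-Q,P-Q\rangle\ge\|Q^*-Q\|^2.$$
Since $|R(Q,Q^*)|\le\beta\|Q^*-Q\|^2$, we get $\langle u_t^\pm,P-Q\rangle\ge\pm R(P,Q)+\|Q^*-Q\|^2$.

Put $\lambda=1/(4(2\beta+1)^2)$. For a certificate of the true model, $P_t$ is within $C\gamma$ of $L$. Therefore
$$\langle u_t^\pm,P_t-Q\rangle-4\lambda\|u_t^\pm\|^2\ge\pm R(P_t,Q)-C\gamma.\tag{3}$$

*Forecasts.* Index the pairs (certificate, sign) by $j$. Set
$$z_{j,t}=\lambda\langle u_{j,t}(Q_t),e_{v_t}-Q_t\rangle,\qquad W_{j,t}=\prod_{s\le t}(1+z_{j,s}).$$
Here $|z_{j,t}|\le1/2$ and $z_{j,t}^2\le2\lambda^2\|u_{j,t}\|^2$.

Let $\bar u=\sum_jW_{j,t-1}u_{j,t}$. By Brouwer's theorem, the map $Q\mapsto\operatorname{proj}_{\mathcal P}(Q+\bar u(Q))$ has a fixed point, which we take as $Q_t$. It satisfies $\langle\bar u(Q_t),P-Q_t\rangle\le0$ for all $P\in\mathcal P$. So $\sum_jW_{j,t}$ is a supermartingale, and with probability at least $1-\delta$ every $W_{j,n}$ is at most $2e^\ell/\delta$.

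Now let $j$ use the true certificate. From $(1+z)^{-1}\le1-z+2z^2$ and (3), the process
$$W_{j,t}^{-1}\exp\Big(\lambda\sum_{s\le t}\big(\pm R(P_s,Q_s)-C\gamma\big)\Big)$$
is also a supermartingale. Markov's inequality, for both signs, gives $|\sum_tR(P_t,Q_t)|\le C(\gamma n+\ell+\log(1/\delta))$. ∎

*Upper bound for fast graphs.* Let $D_A$ be the c-component of $A$. For every child $i$ of $A$, the set $\{A,i\}$ is harmful: take $D$ to be the c-component of $i$ within $Y^*$, and $E=D\cup\{A\}$. There are two cases.

1. **$D_A$ contains a child of $A$.** The class of $D_A$ then has dimension at most $d$. Let $\mathcal F$ consist of the singletons in $D_A$. A hedge in $G_{V\setminus D_A}$ contains $A$, so it lies in $D_A$ and would already be a hedge in $G$. Thus $V\setminus D_A$ is not harmful, and we use $F=F_{V\setminus D_A}$.

2. **$D_A$ contains no child of $A$, and $A$ has no neutral descendant.** Let $\mathcal F$ consist of the pairs with one node in $D_A$ and one in the c-component of a child. Because classes are shared, these pairs have joint dimension at most $d$. If $S$ contains no such pair, the c-component of $A$ in $G_S$ adds only neutral nodes to $D_A$. Order all nondescendants before $A$. In Fact B.2, the neutral factors then do not involve $a$ and can be moved across the sum. So the formula is the same for all such $S$.

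Proposition C.2 with $\gamma=c\varepsilon$ gives the bound. In the FD graph, the pairs of case 2 are themselves harmful, so sharing is unnecessary. ∎

## D LOWER BOUNDS

We use the standard two-prior argument. Suppose two priors give laws of $n$ observations within total variation $0.1$. Suppose also that, each with probability at least $0.95$, they place $\psi^*$ in two intervals more than $2\varepsilon$ apart. Then $n(\varepsilon)>n$.

### D.1 PROOF OF THEOREM 2.2(b)

**Lemma D.1.** *Let $S$ be harmful and let $p_i\in[\tau,1-\tau]$ for each node. There are two causal models on $G_S$, without a covariate, that have the same observed law and effects differing by at least $c\gamma^{2m}$. Their hidden variables are uniform on $\{\pm1\}^m$, and every table entry of node $i$ is within $\gamma/2$ of $p_i$.*

*Proof.* Take independent Bernoulli$(p_i)$ variables as the base law, and put $\chi_i=(v_i-p_i)/\sqrt{p_i(1-p_i)}$. Both $\chi_i$ and $\chi_i^{-1}$ are bounded.

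The kernel of node $i$ will be its base law times $1+\kappa_i$, where $\kappa_i$ is the sum of the terms assigned to $i$ below. Each term is $\chi_i$ times a function of the parents, so the kernel is normalized. Each has a coefficient of at most $\eta=c\gamma$, so $|\kappa_i|\le\gamma/2$.

Fix a hedge $D\subsetneq E$. Choose a child $\mathrm{ch}(i)\in Y^*$ for each $i\in Y^*\setminus\{Y\}$, and let $T$ be the closure of $D$ under $\mathrm{ch}$. For $i\in T$ and $J\subseteq T$, put
$$\xi_i=\chi_i\prod_{j\in T:\,\mathrm{ch}(j)=i}\chi_j^{-1},\qquad\xi_J=\prod_{i\in J}\xi_i.$$
Then $\xi_T=\chi_Y$. In both models, each $i\in T\setminus D$ receives the term $\eta\xi_i$.

Let $I=(E\cap T)\setminus D$. For each bidirected edge $e$, choose distinct nontrivial characters $r_{e,J}$ of its hidden variable, indexed by $J\subseteq I$.

*Model 1.* Fix a bidirected spanning tree of $D$. Give each $i\in D$ the term $\eta^{m/|D|}\xi_i\prod_{e\ni i}r_{e,\emptyset}$, with the product over tree edges. After averaging the hidden variables, these terms survive only all together. The observed density with respect to the base law is
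$$(1+\eta^m\xi_D)\prod_{i\in T\setminus D}(1+\eta\xi_i).\tag{4}$$

*Model 0.* Fix a bidirected spanning tree of $E$, and a child $\mathrm{ch}'(j)\in E$ for each $j\in E\setminus D$. For every $J\subseteq I$, give each $i\in E$ the term
$$\eta^{(m+|J|)/|E|}\ g_{i,J}\prod_{j\in E\setminus(D\cup J):\,\mathrm{ch}'(j)=i}\chi_j^{-1}\ \prod_{e\ni i}r_{e,J},$$
where $g_{i,J}=\xi_i$ for $i\in D\cup J$, and $g_{i,J}=\chi_i$ otherwise. A product involving these terms survives averaging only if all nodes of $E$ choose the same $J$. Their contribution is then $\eta^{m+|J|}\xi_{D\cup J}$. So the kernels of $E$ average to
$$\prod_{i\in I}(1+\eta\xi_i)+\sum_{J\subseteq I}\eta^{m+|J|}\xi_{D\cup J}=(1+\eta^m\xi_D)\prod_{i\in I}(1+\eta\xi_i),$$
and the observed density is again (4).

*Effects.* Since $T$ contains no treatment, the interventional density of the remaining variables in Model 1 is still (4). Since $E$ contains a treatment, Model 0 loses the first factor of (4). The interventional means of $\chi_Y$ therefore differ by
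$$\sum_{D\subseteq J\subseteq T}\eta^{m+|J\setminus D|}\,\mathbb E_{\rm base}[\chi_Y\xi_J].$$
If $J\ne T$, some $j\in J\setminus\{Y\}$ has $\mathrm{ch}(j)\notin J$. Then $\chi_j$ appears to the first power, and the expectation vanishes. For $J=T$ the expectation is $1$. The difference is thus at least $\eta^{2m}$. ∎

**Lemma D.2.** *Suppose $\mathcal H\subseteq[\tau,1-\tau]^{\mathcal X}$ $\gamma$-shatters $b$ points with thresholds $s_x$. Let $\zeta\in(0,1)$ and $R=3b(3+1/\zeta)^2$. On at least $\lfloor b/\log_2R\rfloor/\log_2R$ of these points, there are values $l_x\le s_x-\gamma$ and $u_x\ge s_x+\gamma$ in $[\tau,1-\tau]$ such that every selection from the pairs $\{l_x,u_x\}$ is matched within $\zeta$ by a member of $\mathcal H$.*

*Proof.* Take one function for each sign pattern. At each point, round these functions to within $\zeta$ using at most $3+1/\zeta$ values, preserving the margins.

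For a subfamily $\mathcal G$, let $t(\mathcal G)$ count the triples $(B,l,u)$, with $l,u$ below and above the thresholds on $B$, all of whose selections occur in $\mathcal G$. We claim that $|\mathcal G|\ge R^j$ implies $t(\mathcal G)\ge2^j$. For $j=0$, use $B=\emptyset$.

For $j\ge1$, form at least $|\mathcal G|/3$ disjoint pairs of functions. Each pair has opposite signs at some point. At least $|\mathcal G|/R$ pairs do so at the same point $x$ with the same two values. This gives two subfamilies $\mathcal G_0,\mathcal G_1$ of size at least $R^{j-1}$, each constant at $x$. Their triples omit $x$, and a triple common to both extends by $x$. Hence $t(\mathcal G)\ge t(\mathcal G_0)+t(\mathcal G_1)$, and the claim follows by induction.

Apply the claim to all $2^b$ functions. There are at most $R^k$ triples with $|B|\le k$, which gives the bound. ∎

Now let the classes of a harmful set $S$ all $\gamma$-shatter the same $d$ points. By pigeonhole, keep a $c\gamma^m$ fraction of the points on which the thresholds of each $i\in S$ lie within $\gamma/2$ of one value $p_i$. Put $p_i=1/2$ for $i\notin S$.

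Apply Lemma D.2 successively to the classes of $S$, with $\zeta=1/(100md)$. We may assume that the claimed lower bound exceeds $1$. This leaves
$$N\ge c\gamma^md/\log^{2m}d$$
points, and $N\ge C\gamma^{-4m}$ for as large a $C$ as we need. Let $X$ be uniform on them.

Each model of Lemma D.1 defines a prior, as follows. Nodes outside $S$ use their tables from that model, as constant functions of $x$. Independently at each $x$, draw the hidden variables of the edges added in $G_S$. Then, independently for each table entry of each $i\in S$, choose that class's $l_x$ or $u_x$, with mean equal to the prescribed entry. This is possible because $[p_i-\gamma/2,p_i+\gamma/2]\subseteq[l_x,u_x]$.

Since $P$ and $f$ are affine in each table, $\mathbb EP(\theta(x))$ is the same under both priors, while $\mathbb Ef(\theta(x))$ differs by at least $c\gamma^{2m}$. The standard deviation of $\psi^*$ is at most $N^{-1/2}$. For $n\le\sqrt N/10$, the sampled covariates are distinct with probability at least $0.99$, and on that event the two data laws coincide.

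Finally, replace each table entry, viewed as a function of $x$, by a member of its class within $\zeta$. This changes each data law by at most $nm\zeta\le0.01$, and $\psi^*$ by at most $1/(100d)$. The two-prior argument proves (b). Together with (a), this proves the equivalence in Theorem 2.2. ∎

### D.2 THE BOUND $d/\varepsilon+1/\varepsilon^2$

This bound holds for both fast and slow graphs. Constant tables $1/2\pm2\varepsilon$ for $Y$ give $N_G\ge c/\varepsilon^2$. We may therefore assume that $d$ is large.

From now on, write node values as signs $\sigma_i$. A *noisy copy* of a parent $j$ has kernel $(1+\rho\sigma_j\sigma_i)/2$, with $\rho=1/4$.

Fix a directed path $A\to i\to\dots\to Y$, where possibly $i=Y$. Nodes after $i$ are noisy copies, and nodes off the path are fair coins. Let $X\in\{-1,0,1\}^M$, with $M=2^{d-1}$, have independent symmetric coordinates, each nonzero with probability $p$.

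Give every node the class of constants and the functions $h_j(x)=1/2+x_j/4$. A shattered set of size $b$ has $2^b\le M+b+1$, so $b\le d$.

Under alternative $j$, both $A$ and $i$ use $h_j$ in every table entry, and $\psi^*=1/2$. Under the null, $A$ is fair and $i$ has kernel $(1+p\sigma_A\sigma_i/4)/2$, so $|\psi^*-1/2|\ge cp$.

The null law of $V$ is the average of any alternative over $x_j$. So the one-sample likelihood ratios satisfy $\mathbb EL_jL_{j'}=1$ for $j\ne j'$, and $\mathbb EL_j^2\le1+Cp$. The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $e^{Cpn}/M$ from the null. Taking $p=C\varepsilon$ gives $N_G\ge cd/\varepsilon$. ∎

### D.3 SLOW GRAPHS

Choose a directed path $A=i_0\to i_1\to\dots\to i_r\to w\to\dots\to Y$ whose first neutral node is $w$. Possibly $w=Y$. Call the nodes in the c-component of $A$ *row nodes*, and those in the c-components of its children *column nodes*. Each $i_j$ is of exactly one kind. By Fact B.2, every harmful set contains a row node and a column node.

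**Step 1: two families of sets.** Fix a depth $H\ge1$ and put $p=2^{-H}$. A *leaf* is a string $y=((\alpha_1,\beta_1),\dots,(\alpha_H,\beta_H))$ of bit pairs.

Assign a bit to every string of fewer than $H$ pairs. The resulting *row set* consists of the leaves in which each $\alpha_l$ equals the bit assigned to the preceding prefix. *Column sets* are defined in the same way using $\beta_l$. Each set has density $p$. A row set and a column set share exactly one leaf.

Let $Z$ be the intersection size of two row sets, or two column sets, with independent uniform bits. It is generation $H$ of a branching process in which each individual has $0$ or $2$ offspring with equal probability. Thus $\mathbb EZ=1$. The offspring generating function sends $1+t$ to $1+t+t^2/2$. Starting from $t=1/(2H)$, the first $H$ iterates keep $t\le1/H$. Hence
$$\mathbb Ee^{Z/(4H)}\le\mathbb E\big(1+\tfrac1{2H}\big)^Z\le2.\tag{5}$$

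**Step 2: the models.** Let $X=(b,y,\omega)$ be uniform, where $b\in[k]$ is a *block*, $y$ is a leaf, and $\omega\in\{\pm1\}^{\{0,\dots,r\}\times[M]}$. Take $M=\lceil C(k4^H)^2\rceil$. Call $(b,y)$ a *cell*.

Independently for each block, draw a uniform row set $T_b$, a uniform column set $T_b'$, and an amplitude $\lambda_b\in[-1,1]$. The law of $\lambda_b$ is chosen in Step 5. For each cell, draw independent uniform indices $J_0,\dots,J_r\in[M]$. Put
$$z_j(x)=\omega_{j,J_j}\cdot\begin{cases}1[y\in T_b]&\text{if }i_j\text{ is a row node},\\ 1[y\in T_b']&\text{if }i_j\text{ is a column node}.\end{cases}$$

Under the base law $P_0$, the nodes $A$, $w$ and all nodes off the path are independent fair coins. The other path nodes are noisy copies of their predecessors. Write $\sigma_j$ for the sign of $i_j$, with $\sigma_{-1}=0$. The variables
$$\Delta_j=\rho^{r-j}(\sigma_j-\rho\sigma_{j-1}),\qquad 0\le j\le r,$$
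are martingale differences under $P_0$, and they sum to $\sigma_r$. Let $\Delta$ and $\Delta'$ be their sums over row and column nodes respectively. Then $\mathbb E\Delta\Delta'=0$ and $\mathbb E\Delta^2+\mathbb E\Delta'^2=1$.

Put $\eta=1/(4m)$. Multiply the kernel of each $i_j$ by $1+\eta z_j\Delta_j$, and multiply the kernel of $w$ by
$$1+\lambda_b\sigma_w\Big(\eta\sum_jz_j-\eta^2p\,\sigma_r\Big).$$
All table entries lie in $[1/4,3/4]$.

Within a cell, the $z_j$ are independent and symmetric. Averaging over $\omega$, the law of $V$ has density $1+\lambda_bg_b$ with respect to $P_0$, where
$$g_b(y,v)=\eta^2\sigma_w\Big[\big(1[y\in T_b]-p\big)\Delta+\big(1[y\in T_b']-p\big)\Delta'\Big].\tag{6}$$

The intervention removes the factor with $j=0$, and the other $\Delta_j$ still have mean zero under the intervened base law. Only the term $-\eta^2p\sigma_r$ then contributes to the mean of $\sigma_w$. So, for a constant $c_0\neq0$ depending only on $G$ and $a^*$,
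$$\psi^*=\frac12+c_0\,p\cdot\frac1k\sum_b\lambda_b.\tag{7}$$

**Step 3: the dimension.** For $j\ge1$, we have $(1+\rho\sigma_{j-1}\sigma_j)(\sigma_j-\rho\sigma_{j-1})=(1-\rho^2)\sigma_j$. So every table entry of $i_j$, including $j=0$, has the form $o+c_jz_j$, with an offset $o\in\{3/8,1/2,5/8\}$ and a fixed $c_j\le1/8$.

Give all row nodes the class consisting of the constants and all such functions arising from row nodes. Do the same for column nodes. Give neutral nodes all functions into $[\tau,1-\tau]$.

Suppose the row and column classes both shatter $B$, at any positive margin. If $o+c_jz_j$ realizes a sign at $x$ different from that of $o-s_x$, then $z_j(x)\ne0$.

Draw one uniform sign pattern for each class, independently. Constants realize at most $|B|+1$ patterns. If $|B|\ge C$, then with positive probability both of the following hold:

- Neither pattern is realized by a constant.
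- For each of the nine pairs of offsets, both patterns disagree with their offsets' signs on at least $|B|/8$ common points.

For functions realizing the two patterns, these common points lie in both a row set and a column set. They therefore lie in at most $k$ cells. On those cells, the nonconstant functions of the row class have at most $C(M+1)^k$ restrictions. Hence $2^{|B|/8}\le C(M+1)^k+|B|+1$, and
$$d(\gamma)\le Ck\log M\quad\text{for all }\gamma>0.\tag{8}$$

**Step 4: $\omega$ is uninformative.** Let each block receive an independent Poisson number of observations with mean $N=4^H/(8H)$. Condition on the amplitudes, the sets $T_b,T_b'$, and the cells of the observations. We compare the data with the law under which $\omega$ is independent of $V$, and $V$ has density $1+\lambda_bg_b$.

In one cell, let $L_J\le C$ be the one-sample likelihood ratio for the indices $J=(J_0,\dots,J_r)$. Suppose $J$ and $\tilde J$ differ in every coordinate. Given $V$, the ratios $L_J$ and $L_{\tilde J}$ then use disjoint coordinates of $\omega$ and have mean $1$. Thus $\mathbb EL_JL_{\tilde J}=1$.

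For a cell with $\nu$ observations, the mixture over $J$ therefore has $\chi^2$-divergence at most $mC^\nu/M$. The count $\nu$ is Poisson with mean at most $1$. Summing over cells, the total variation is at most $Ck4^H/\sqrt M\le0.01$. We may therefore work with the densities given by (6).

**Step 5: matching moments.** Put $K=\lceil2\log_2(200k)\rceil$. Bernstein's inequality states that $|Q'(0)|\le K\max_{[-1,1]}|Q|$ for polynomials $Q$ of degree at most $K$. By Hahn–Banach, some signed measure on $[-1,1]$ of norm at most $K$ represents $Q\mapsto Q'(0)$.

This measure has total mass zero. Its normalized positive and negative parts are probability laws $\pi_0,\pi_1$. Their moments of orders $2,\dots,K$ agree, and their means differ by at least $2/K$. Our two priors draw the amplitudes from $\pi_0$ and $\pi_1$ respectively.

Fix a block. Let $\Lambda_0,\Lambda_1$ be the two mixture likelihood ratios against the Poisson sample with $y$ uniform and $V\sim P_0$. Let $g,\tilde g$ be independent copies of (6). Their inner product under this reference law is
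$$\langle g,\tilde g\rangle=\eta^4p^2\big[(Z-1)\,\mathbb E\Delta^2+(Z'-1)\,\mathbb E\Delta'^2\big],$$
where $Z,Z'$ are the row and column intersection sizes. Thus $\mathbb E\langle g,\tilde g\rangle=0$. Since $2Np^2=1/(4H)$, convexity and (5) give $\mathbb E\exp(2N|\langle g,\tilde g\rangle|)\le3$.

The Poisson likelihood ratios for $(\lambda,g)$ and $(\tilde\lambda,\tilde g)$ have inner product $\exp(N\lambda\tilde\lambda\langle g,\tilde g\rangle)$. Write $\mu_l$ for the difference of the $l$-th moments of $\pi_0$ and $\pi_1$. Then
$$\mathbb E(\Lambda_0-\Lambda_1)^2=\sum_{l\ge0}\mu_l^2\,\frac{N^l\,\mathbb E\langle g,\tilde g\rangle^l}{l!}\le12\cdot2^{-K}.$$
Here the term $l=1$ vanishes because $\mathbb E\langle g,\tilde g\rangle=0$, and the other terms with $l\le K$ vanish because $\mu_l=0$. Summing over the $k$ blocks, the total variation is at most $k2^{1-K/2}\le0.01$.

**Step 6: parameters.** Suppose $k\ge C$. By Chebyshev's inequality, the average amplitude is within $1/(4K)$ of its mean with probability at least $0.95$. The Poisson sample has at least $kN/2$ observations with probability at least $0.99$. By (7) and the two-prior argument,
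$$n(\varepsilon)>\frac{k4^H}{16H}\qquad\text{whenever}\qquad\varepsilon\le\frac{|c_0|2^{-H}}{2K}.$$

Take $k=\lfloor cd/\log(d/\varepsilon)\rfloor$ and the largest $H$ satisfying this condition. By (8), the classes have $d(\gamma)\le d$. Also $4^H\ge c/(\varepsilon K)^2$ and $H,K\le C\log(d/\varepsilon)$. Therefore
$$N_G(d,\varepsilon)\ge\frac{c\,d}{\varepsilon^2\log^4(d/\varepsilon)}.$$

Two boundary cases remain. If $k<C$, then $d\le C\log(d/\varepsilon)$. If no $H\ge1$ satisfies the condition, then $1/\varepsilon\le C\log d$. In both cases the same bound follows from Appendix D.2. This completes the proof of Theorem 2.4. ∎
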